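# Large-System Sum Capacity of MIMO DS-CDMA Systems with No Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the large-system sum capacity of randomly-spread multiple-input multiple-output (MIMO) direct-sequence code-division multiple-access (DS-CDMA) systems over Rayleigh block fading that is unknown to the transmitters and the receiver. Takeuchi, Vehkaperä, Tanaka, and Müller used the replica method to obtain a lower bound for fixed constant-modulus signaling. We optimize over all input distributions and all receivers, and make no unproved assumption. Under a power constraint in each symbol period, the capacity is the value of a concave program over the law of one scalar variable. It is achieved without pilots by independent isotropic inputs, whose optimal amplitude law is unique and has finitely many mass points. We also obtain the capacity under a long-term power constraint, and its high signal-to-noise ratio behavior up to a bounded term. For fixed modulation we evaluate the constrained capacity exactly, and prove that the replica expression lies strictly below it for every coherence time larger than one.

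## I. Introduction

The receiver of a multiple-input multiple-output (MIMO) direct-sequence code-division multiple-access (DS-CDMA) system has to separate many data streams whose fading coefficients it does not know. The number of these coefficients grows with the numbers of users and antennas, so the cost of learning them does not vanish in large systems. A basic question is what spectral efficiency remains when channel estimation, multiuser detection, and decoding (CE-MUDD) are performed jointly and optimally.

With perfect channel state information (CSI) at the receiver, the large-system limit is well understood. The replica formulas of Tanaka [2] and Guo and Verdú [3] were proved, under regularity conditions, by Reeves and Pfister [4] and Barbier *et al.* [5], [6]. Korada and Montanari [7] proved universality with respect to the chip distribution. Related models with vector-valued signals were treated rigorously in [8], [9], and by the replica method in [10]. These works concern a prescribed signal distribution.

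Less is known without CSI. Evans and Tse [11] analyzed linear receivers that use estimated channels. Takeuchi, Vehkaperä, Tanaka, and Müller [1] studied successive decoding with linear minimum mean-squared error (LMMSE) channel estimation. Their main result [1, Proposition 4] is a large-system expression for a lower bound on the capacity constrained to independent constant-modulus symbols. It assumes self-averaging and replica symmetry (RS). Their estimator also discards the error covariances between users, and they left open whether the resulting loss vanishes in the limit [1, Section III-B]. A related replica bound for large MIMO channels is given in [12].

The goal of this paper is to find the capacity itself. Table I compares our results with [1].

**Table I. Spectral efficiencies considered in this paper.**

| Quantity | In [1] | In this paper |
|---|---|---|
| Sum capacity over all inputs | not treated | exact limit, optimal input, high-power behavior (Propositions 1–3) |
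| Constrained capacity | replica lower bound | exact limit (Proposition 4) |
| Successive decoding with the full LMMSE posterior | replica lower bound | exact limit, strictly above that bound (Proposition 4) |

Several results on channels without spreading are close to ours. Isotropic inputs are optimal for a single user [13]. The optimal amplitude is discrete for memoryless Rayleigh fading [14], by a method that goes back to Smith [15]. Bounds for the multiple-access channel appear in [16], [17]. Our pre-log has the same form as a lower bound of Koliander *et al.* [18] for a different model, generic block-fading MIMO, where a matching converse was given only for sufficiently many receive antennas.

The symmetrization argument of [13] does not apply directly here. The spreading sequences change between symbol periods, and the mutual information is a difference of two variational expressions, each concave in the input law. Our main step is to rescale the input by the optimizer of the second expression. In the new variable the objective is concave and the power constraint is linear. The converse also needs a replica-type formula that is uniform over all inputs of bounded average power. We prove it directly, drawing on the one-measurement analysis of [4], the adaptive interpolation of [6], and the Hamilton–Jacobi viewpoint of [19].

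Section II gives the channel model, and Section III defines the spectral efficiencies. Section IV presents the results, and Section V concludes. The longer proofs are in the appendices.

### A. Notation

Logarithms are natural, $\mathsf h$ is differential entropy, and $\|\cdot\|$ is the Euclidean norm of a vector or array. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and $x^\pm=\max\{\pm x,0\}$. We write $\mathbf 1$ for the all-one vector and $\boldsymbol e_t$ for the $t$th unit vector. Throughout,
$$d(x)=x-1-\ln x,\qquad x>0 .$$

We use the I-MMSE relation [20]. If $\mathbb E\|\boldsymbol x\|^2<\infty$ and $\boldsymbol z\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$ is independent of $(\boldsymbol x,\theta)$, then
$$\frac{\mathrm d}{\mathrm dr}I(\boldsymbol x;\sqrt r\,\boldsymbol x+\boldsymbol z\mid\theta)=\operatorname{mmse}(\boldsymbol x\mid\sqrt r\,\boldsymbol x+\boldsymbol z,\theta).$$
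For real channels the right-hand side carries a factor $1/2$.

## II. MIMO DS-CDMA Channel

We use the model of [1]. There are $K$ users with $M$ antennas each and a receiver with $N$ antennas. The spreading factor is $L$ and the coherence time is $T$. In one fading block,
$$\boldsymbol y_{l,t}=\frac1{\sqrt L}\sum_{k=1}^K\sum_{m=1}^M\boldsymbol h_{k,m}\,s_{l,t,k,m}\,u_{t,k,m}+\boldsymbol n_{l,t},\qquad l\le L,\ t\le T. \tag{1}$$

The vectors $\boldsymbol h_{k,m}$ and $\boldsymbol n_{l,t}$ are independent and identically distributed (i.i.d.) $\mathcal{CN}(\boldsymbol 0,\boldsymbol I_N)$. The chips $s_{l,t,k,m}$ are i.i.d. with any fixed real or complex law of mean zero and variance one. The inputs, chips, fading, and noise are mutually independent. The receiver knows the chips, and nobody knows the fading.

The noise variance has been normalized to one. For power $P$ per user and original noise variance $N_0$, put
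$$\beta=K/L,\qquad a=\beta M,\qquad p=P/(MN_0)>0 .$$
The large-system limit, written $\lim$, is $K,L\to\infty$ with $\beta,M,N,T,p$ fixed.

We write $\mathcal U,\mathcal S,\mathcal Y$ for all inputs, chips, and outputs. Let $\boldsymbol x_{t,k,m}=\boldsymbol h_{k,m}u_{t,k,m}$, and let $\mathcal X$ collect these vectors. A subscript $k$ selects a user, as in $\mathcal U_k$. A superscript selects symbol periods, as in $\mathcal U^{<t}$.

## III. Joint CE-MUDD

### A. Optimal Signaling

The sum capacity in nats per chip is
$$C=\frac1{LT}\sup I(\mathcal U;\mathcal Y\mid\mathcal S). \tag{2}$$
The supremum is over independent $\mathcal U_1,\dots,\mathcal U_K$ satisfying
$$\frac1{KM}\sum_{k,m}\mathbb E|u_{t,k,m}|^2\le p\qquad\text{for every }t. \tag{3}$$

Each user may signal jointly across its antennas and symbol periods. The laws may differ between users and may depend on $L$. As in [1], all symbol periods have the same power budget. Our optimal inputs satisfy $\mathbb E|u_{t,k,m}|^2\le p$ individually, so per-user constraints give the same limit.

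We also consider the sum capacity $\overline C$ under a long-term power constraint. It is the supremum of $I(\mathcal U;\mathcal Y\mid\mathcal S,Q)/(LT)$, where $Q$ is a finite time-sharing variable, the users are independent given $Q$, and $\mathbb E\|\mathcal U_k\|^2\le MTp$ for every $k$.

### B. Fixed Modulation with Training

In the setting of [1], we take the symbols to be i.i.d. with mean zero and $|u_{t,k,m}|^2=p$. The first $\tau$ periods carry pilots, where $0\le\tau<T$. The constrained capacity is
$$C_{\rm opt}=\frac1{LT}I(\mathcal U^{>\tau};\mathcal Y\mid\mathcal S,\mathcal U^{\le\tau}).$$
Successive decoding with the full LMMSE posterior achieves
$$C_{\rm succ}=\frac1{LT}\sum_{t>\tau}I(\mathcal U^{t};\mathcal Y^{t}\mid\mathcal S,\mathcal U^{<t},\mathcal Y^{<t}).$$
The chain rule gives $C_{\rm succ}\le C_{\rm opt}\le C$. The receiver analyzed in [1] further replaces the posterior by the product of its per-user marginals.

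## IV. Main Results

### A. Large-System Analysis

The results are expressed through the single-user channel
$$\underline{\boldsymbol y}_t=\sqrt{\eta_t}\,\boldsymbol hu_t+\boldsymbol z_t,\qquad t=1,\dots,T, \tag{4}$$
where $\boldsymbol h$ and the $\boldsymbol z_t$ are i.i.d. $\mathcal{CN}(\boldsymbol 0,\boldsymbol I_N)$. Let $\underline{\boldsymbol Y}(\boldsymbol\eta)$ and $\boldsymbol Z$ be its $N\times T$ output and noise matrices. Let $\underline{\mathcal Y}_k(\boldsymbol\eta)$ consist of the vectors $\sqrt{\eta_t}\,\boldsymbol x_{t,k,m}+\boldsymbol z_{t,k,m}$ for all $t$ and $m$, with independent noises.

**Lemma 1.** *Fix $c<\infty$. Let $\theta_k$ be side information such that the pairs $(\mathcal U_k,\theta_k)$ are independent of each other and of the fading, chips, and noise. Put $\theta=(\theta_k)_k$. Uniformly over all such laws with $\sum_k\mathbb E\|\mathcal U_k\|^2\le cL$,*
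$$\frac1LI(\mathcal X;\mathcal Y\mid\mathcal S,\theta)=\min_{\boldsymbol\eta\in(0,1]^T}\Big\{\frac1L\sum_kI(\mathcal X_k;\underline{\mathcal Y}_k(\boldsymbol\eta)\mid\theta_k)+N\sum_td(\eta_t)\Big\}+o(1). \tag{5}$$

*Proof:* See Appendix A. ∎

The next lemma reduces the number of variables in (5). Its proof is the usual lattice argument [21].

**Lemma 2.** *Let $(\boldsymbol u,\theta)$ be independent of $(\boldsymbol h,\boldsymbol Z)$, with $\mathbb E\|\boldsymbol u\|^2<\infty$. The function*
$$W(\boldsymbol\eta)=aI(\boldsymbol h\boldsymbol u^{\mathsf T};\underline{\boldsymbol Y}(\boldsymbol\eta)\mid\theta)+N\sum_td(\eta_t)$$
*attains its minimum over $(0,\infty)^T$, and all minimizers lie in $(0,1]^T$. It is submodular:*
$$W(\boldsymbol\eta\vee\boldsymbol\eta')+W(\boldsymbol\eta\wedge\boldsymbol\eta')\le W(\boldsymbol\eta)+W(\boldsymbol\eta').$$
*If $W$ is invariant under a group of coordinate permutations, so is one of its minimizers.*

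*Proof:* The information term is continuous, nonnegative, and nondecreasing. The function $d$ diverges at zero and increases on $[1,\infty)$. This proves the first claim.

By the I-MMSE relation, $\partial W/\partial\eta_t$ is nonincreasing in every other coordinate, which gives submodularity. The set of minimizers is therefore closed under $\vee$. Take the coordinatewise maximum over the orbit of any minimizer. ∎

For a law $\pi$ of $\boldsymbol u\in\mathbb C^T$, define
$$
\begin{aligned}
\Psi_\pi(\boldsymbol\eta)&=aN\,\mathbb E\ln\Big(1+\sum_t\eta_t|u_t|^2\Big)+N\sum_td(\eta_t),\\
\Phi_\pi(\boldsymbol\eta)&=\Psi_\pi(\boldsymbol\eta)+aI(\boldsymbol u;\underline{\boldsymbol Y}(\boldsymbol\eta)),\\
\mathcal R(\pi)&=\min\Phi_\pi-\min\Psi_\pi .
\end{aligned}
$$
Thus $\Psi_\pi$ is the function $W$ with $\theta=\boldsymbol u$, and $\Phi_\pi$ is $W$ without side information.

**Lemma 3.** *Let the users be independent, with $\sum_k\mathbb E\|\mathcal U_k\|^2\le cL$. Let $\pi$ be the average of the laws of the $KM$ vectors $(u_{t,k,m})_{t\le T}$. Then, uniformly,*
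$$L^{-1}I(\mathcal U;\mathcal Y\mid\mathcal S)\le\mathcal R(\pi)+o(1),$$
*with equality when these vectors are i.i.d.*

*Proof:* Apply Lemma 1 to both terms of
$$I(\mathcal U;\mathcal Y\mid\mathcal S)=I(\mathcal X;\mathcal Y\mid\mathcal S)-I(\mathcal X;\mathcal Y\mid\mathcal S,\mathcal U). \tag{6}$$
For the second term, the expression in braces in (5) equals $\Psi_\pi$. For the first, it is at most $\Phi_\pi$, by subadditivity and concavity of the output entropy. Equality holds in the i.i.d. case. ∎

### B. Sum Capacity

Let $\nu$ be a probability law on $[0,\infty)$. Let $\rho\sim\nu$, and let $\boldsymbol\phi$ be independent of $\rho$ and uniform on the unit sphere of $\mathbb C^T$. For $\lambda>0$, put
$$\boldsymbol Y_\lambda=\sqrt{\lambda\rho}\,\boldsymbol h\boldsymbol\phi^{\mathsf T}+\boldsymbol Z,\qquad J(\nu,\lambda)=I(\sqrt\rho\,\boldsymbol\phi;\boldsymbol Y_\lambda).$$
Define
$$\mathcal L(\nu,\lambda)=aJ(\nu,\lambda)+NT\,d(\lambda)-aN\,\mathbb E\,d\Big(\frac{1+\lambda\rho}{1+\rho}\Big), \tag{7}$$
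$$\mathcal N=\Big\{\nu:\ \mathbb E\Big[\rho+\frac{ap\,\rho}{1+\rho}\Big]\le Tp\Big\}. \tag{8}$$

The following is the main result.

**Proposition 1.** *For all $\beta,p>0$ and $M,N,T\ge1$,*
$$\boxed{\ \lim C=C^\star:=\frac1T\max_{\nu\in\mathcal N}\ \min_{0<\lambda\le1}\mathcal L(\nu,\lambda).\ } \tag{9}$$
*The function $\min_\lambda\mathcal L(\cdot,\lambda)$ is strictly concave on the convex set $\mathcal N$. Its maximizer $\nu^\star$ is unique and has finite support. The limit is achieved when every antenna of every user independently transmits*
$$\boldsymbol u=\sqrt{\rho/r}\ \boldsymbol\phi,\qquad r=1-\frac aT\,\mathbb E\frac{\rho}{1+\rho}, \tag{10}$$
*with $\rho\sim\nu^\star$.*

Pilots, unequal user powers, and joint signaling across a user's antennas are therefore unnecessary. For a given total power $\beta P$, the capacity depends on $\beta$ and $M$ only through $\beta M$. It does not depend on the chip law.

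*Proof of Proposition 1:* Strict concavity and the properties of $\nu^\star$ are proved in Appendix C. Here we prove (9) and (10).

We begin with an identity. Given $\boldsymbol u\sim\pi$ and $\boldsymbol r\in(0,\infty)^T$, put $v_t=\sqrt{r_t}\,u_t$ and $\rho=\|\boldsymbol v\|^2$. Suppose that
$$\sum_tr_t=T-a\,\mathbb E\frac\rho{1+\rho}. \tag{11}$$
Then
$$
\begin{aligned}
\Psi_\pi(\lambda\boldsymbol r)-\Psi_\pi(\boldsymbol r)
&=aN\,\mathbb E\ln\frac{1+\lambda\rho}{1+\rho}+N(\lambda-1)\sum_tr_t-NT\ln\lambda\\
&=NT\,d(\lambda)-aN\,\mathbb E\,d\Big(\frac{1+\lambda\rho}{1+\rho}\Big).
\end{aligned} \tag{12}
$$

*Converse.* By Lemma 3 and (3), it suffices to bound $\mathcal R(\pi)$ when $\mathbb E|u_t|^2\le p$ for every $t$. Let $\boldsymbol r$ minimize $\Psi_\pi$. Stationarity gives
$$r_t=1-a\,\mathbb E\frac{|v_t|^2}{1+\rho},$$
so (11) holds. Also $\mathbb E\rho\le p\sum_tr_t$. By (11), this says exactly that the law $\nu$ of $\rho$ belongs to $\mathcal N$.

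The information $I(\boldsymbol v;\sqrt\lambda\,\boldsymbol h\boldsymbol v^{\mathsf T}+\boldsymbol Z)$ is concave in the law of $\boldsymbol v$ and invariant under unitary rotations of $\boldsymbol v$. Averaging over rotations, as in [13], gives
$$I(\boldsymbol u;\underline{\boldsymbol Y}(\lambda\boldsymbol r))\le J(\nu,\lambda). \tag{13}$$
Together with (12), this shows that for every $\lambda\in(0,1]$,
$$\mathcal R(\pi)\le\Phi_\pi(\lambda\boldsymbol r)-\Psi_\pi(\boldsymbol r)\le\mathcal L(\nu,\lambda). \tag{14}$$

*Achievability.* Take $\nu\in\mathcal N$ and define $r$ by (10). Constraint (8) reads $\mathbb E\rho\le Tpr$. Hence $r>0$, since $r=1$ when $\mathbb E\rho=0$. The input (10) satisfies $\mathbb E|u_t|^2\le p$. Let $\pi$ be its law.

By Lemma 2, both $\Phi_\pi$ and $\Psi_\pi$ have minimizers of the form $\lambda r\mathbf 1$. The quantity
$$\lambda\frac{\mathrm d}{\mathrm d\lambda}\Psi_\pi(\lambda r\mathbf 1)=aN\,\mathbb E\frac{\lambda\rho}{1+\lambda\rho}+NT(\lambda r-1)$$
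is increasing and vanishes at $\lambda=1$. Thus $\min\Psi_\pi=\Psi_\pi(r\mathbf 1)$.

Since $J$ is nondecreasing in $\lambda$, we also have $\Phi_\pi(\lambda r\mathbf 1)\ge\Phi_\pi(r\mathbf 1)$ for $\lambda\ge1$. Equation (12) now gives $\mathcal R(\pi)=\min_{\lambda\le1}\mathcal L(\nu,\lambda)$. Lemma 3 completes the proof. ∎

**Proposition 2.** *The limit $\overline C^\star=\lim\overline C$ exists. As a function of $p$, it is the upper concave envelope on $[0,\infty)$ of*
$$R(p)=T^{-1}\sup\{\mathcal R(\pi):\mathbb E\|\boldsymbol u\|^2\le Tp\}.$$

*Proof:* By Lemma 3, time-sharing between i.i.d. inputs achieves the envelope.

For the converse, put $p_Q=\mathbb E[\|\mathcal U\|^2\mid Q]/(KMT)$, so that $\mathbb Ep_Q\le p$. Fix $B>0$. When $p_Q\le B$, Lemma 3 bounds the conditional rate by $R(p_Q)+o(1)$, uniformly. When $p_Q>B$, the Gaussian entropy bound gives at most
$$N\ln(1+ap_Q)\le Np_Q\ln(1+aB)/B.$$
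Average over $Q$, using that $R$ is nonnegative and nondecreasing. Then let $L\to\infty$ and $B\to\infty$. ∎

**Remark 1.** We do not know whether $\overline C^\star=C^\star$ for all parameters. The next result shows that, for $T\ge2$, their difference is bounded in $p$.

### C. High Signal-to-Noise Ratio

**Proposition 3.** *Let $T\ge2$. As $p\to\infty$, both $C^\star$ and $\overline C^\star$ equal*
$$\Big(1-\frac1T\Big)\min\Big\{\beta M,\ \frac{NT}{N+T-1}\Big\}\ln p+O(1). \tag{15}$$

*Proof:* See Appendix D. ∎

The threshold has a simple interpretation. One stream contributes a rank-one $N\times T$ matrix. This matrix has $N+T-1$ complex parameters, of which $T-1$ carry data. The receiver has $LNT$ observations per block, enough for $LNT/(N+T-1)$ streams.

### D. Fixed Modulation with Training

We return to Section III-B. Consider (4) with $j$ pilot periods of gain $\eta_0$ and $i$ data periods of gain $\eta_1$. Let $G_{j,i}(\eta_0,\eta_1)$ be the mutual information between the data and all $j+i$ outputs, given the pilots. For $\kappa\in[0,1]$, define
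$$W^\kappa_{j,i}(\eta_0,\eta_1)=aN\ln\big(1+p(j\eta_0+i\eta_1)\big)+a(1-\kappa)G_{j,i}(\eta_0,\eta_1)+Nj\,d(\eta_0)+Ni\,d(\eta_1),$$
and put $F_{j,i}=\min_{(0,1]^2}W^0_{j,i}$.

In this notation, the expression in [1, Proposition 4] is
$$C_{\rm RS}=\frac aT\sum_{j=\tau}^{T-1}\int_0^1G_{j,1}\big(\eta^{\rm tr}_j,\eta^{\rm c}_j(\kappa)\big)\,\mathrm d\kappa . \tag{16}$$
Here $\eta_j^{\rm tr}$ is the positive solution of
$$\eta+\frac{ap\,\eta}{1+jp\,\eta}=1, \tag{17}$$
and $\eta_j^{\rm c}(\kappa)$ minimizes $W^\kappa_{j,1}(\eta_j^{\rm tr},\cdot)$. To see the correspondence, substitute $\eta=N_0/\sigma^2$ in [1]. Their free energy becomes $W^\kappa_{j,1}(\eta_j^{\rm tr},\cdot)$ up to an additive constant, and their fixed-point equation for the data phase is its stationarity condition.

**Proposition 4.** *For the inputs of Section III-B,*
$$\lim C_{\rm opt}=\frac{F_{\tau,T-\tau}-F_{T,0}}T,\qquad
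\lim C_{\rm succ}=\frac1T\sum_{j=\tau}^{T-1}(F_{j,1}-F_{j+1,0}). \tag{18}$$
*If $T\ge2$, then for all $\beta,p,M,N,\tau$,*
$$C_{\rm RS}<\lim C_{\rm succ}\le\lim C_{\rm opt}<C^\star . \tag{19}$$

Thus (16) is a valid lower bound without the assumptions of [1], and it is never tight. We do not prove that the marginal-posterior receiver of [1] attains (16). Given their evaluation of that receiver, (19) answers their question: the loss from discarding the covariances persists in the large-system limit.

*Proof of Proposition 4:* Apply Lemma 1 to the first $j+i$ periods, with the symbols of the first $j$ periods as side information. Lemma 2 allows equal gains within each phase, so the limit in (5) is $F_{j,i}$. Differences as in (6) give (18). For $C_{\rm succ}$ we also use that $\mathcal U^t$ is independent of $(\mathcal S,\mathcal U^{<t},\mathcal Y^{<t})$.

We compare (16) and (18) term by term. For $j=0$ both terms vanish, because $G_{0,1}=0$ for constant-modulus symbols. Fix $j\ge1$ and drop the subscripts $j,1$.

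The function $\kappa\mapsto\min W^\kappa$ is concave and Lipschitz. Wherever it is differentiable, its derivative is $-aG$ evaluated at any minimizer. Its value at $\kappa=1$ is $F_{j+1,0}$, by convexity of $d$. Hence
$$F_{j,1}-F_{j+1,0}=a\int_0^1G(\eta_0(\kappa),\eta_1(\kappa))\,\mathrm d\kappa \tag{20}$$
for any choice of minimizers $(\eta_0(\kappa),\eta_1(\kappa))$.

Fix $\kappa\in(0,1)$. Let $b$ be the data symbol, and let $\mathcal O$ consist of the pilots and all outputs. Stationarity in $\eta_0$ and the I-MMSE relation give
$$\frac1{\eta_0}-1=\frac{ap}N\Big[\kappa\operatorname{mmse}(\boldsymbol h\mid\mathcal O,b)+(1-\kappa)\operatorname{mmse}(\boldsymbol h\mid\mathcal O)\Big]<\frac{ap}{1+jp\eta_0}.$$
Indeed, the first error is $N/(1+jp\eta_0+p\eta_1)$, and the second is at most $N/(1+jp\eta_0)$. The left-hand side of (17) is increasing, so $\eta_0>\eta^{\rm tr}$.

By Lemma 2, $W^\kappa=\kappa W^1+(1-\kappa)W^0$ is submodular. Therefore
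$$W^\kappa(\eta_0,\eta_1\vee\eta^{\rm c})+W^\kappa(\eta^{\rm tr},\eta_1\wedge\eta^{\rm c})\le W^\kappa(\eta_0,\eta_1)+W^\kappa(\eta^{\rm tr},\eta^{\rm c}).$$
By the definition of $\eta^{\rm c}$, the point $(\eta_0,\eta_1\vee\eta^{\rm c})$ is also a minimizer. We may thus assume $\eta_1\ge\eta^{\rm c}$.

The I-MMSE relation also gives
$$
\begin{aligned}
\partial G/\partial\eta_1&=\operatorname{mmse}(\boldsymbol hb\mid\mathcal O)-\operatorname{mmse}(\boldsymbol hb\mid\mathcal O,b)\ge0,\\
\partial G/\partial\eta_0&=jp\,\mathbb E\big\|\mathbb E[\boldsymbol h\mid\mathcal O,b]-\mathbb E[\boldsymbol h\mid\mathcal O]\big\|^2>0 .
\end{aligned}
$$
For strictness, note that $\mathbb E[\boldsymbol h\mid\mathcal O,b]$ is a function of $\mathcal O$ plus a positive multiple of $b^*\underline{\boldsymbol y}_{j+1}$. The posterior of $b$ is nondegenerate, since the likelihood is positive. Consequently, the integrand in (20) strictly exceeds that in (16). This proves the first inequality in (19).

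Finally, $\lim C_{\rm opt}\le\mathcal R(\pi)/T$, where $\pi$ is the law of the $T$ symbols of one antenna. In the converse above, the first two columns of $\boldsymbol h\boldsymbol v^{\mathsf T}$ then have a constant ratio of norms. The law of this matrix is not invariant under unitary rotations on the right. Gaussian convolution is injective, so neither is the output law. Strict concavity of entropy makes (13) strict for every $\lambda>0$. Taking a minimizing $\lambda$ in (14) gives $\mathcal R(\pi)<TC^\star$. ∎

**Remark 2.** The gap $C^\star-C_{\rm RS}$ can be unbounded. Let $\xi_j^2=1/(1+jp\eta_j^{\rm tr})$ be the channel estimation error. Equation (17) gives $\xi_j^2\ge1-j/a$. For constant-modulus symbols this error acts as independent Gaussian noise, so the integrand in (16) is at most $\ln(1+N/\xi_j^2)$. If $\beta M>T-1\ge1$, then $C_{\rm RS}$ stays bounded as $p\to\infty$, while $C^\star$ grows as in (15).

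## V. Conclusions

We have determined the large-system sum capacity of randomly-spread MIMO DS-CDMA systems with no CSI. With equal power budgets in all symbol periods, it is given by the concave program (9) and is achieved by isotropic signaling on finitely many spheres. The replica bound of [1] is valid, but it lies strictly below the rate of successive decoding with the full LMMSE posterior. Whether the capacity can be approached with low decoding complexity is not addressed here.

## Appendix A: Proof of Lemma 1

### A. Formulation

For $\boldsymbol\ell\in\{0,\dots,L+1\}^T$ and $\boldsymbol r\in[0,\infty)^T$, let $\mathcal G=\mathcal G(\boldsymbol\ell,\boldsymbol r)$ consist of:

- the side information $\theta$;
- the first $\ell_t$ outputs of (1) in each period $t$, with their chips;
- the outputs $\underline{\mathcal Y}_k(\boldsymbol r)$ for all $k$.

The factor $L^{-1/2}$ in (1) is kept fixed. Let $\boldsymbol X_t$ be the $N\times KM$ matrix with columns $\boldsymbol x_{t,k,m}$, and put
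$$\boldsymbol\Delta_t=\boldsymbol X_t-\mathbb E[\boldsymbol X_t\mid\mathcal G],\qquad
f(\boldsymbol\ell,\boldsymbol r)=\frac{I(\mathcal X;\mathcal G\mid\theta)}L,\qquad
E_t(\boldsymbol\ell,\boldsymbol r)=\frac{\mathbb E\|\boldsymbol\Delta_t\|^2}{NL}.$$
The left-hand side of (5) is $f(L\mathbf 1,\boldsymbol 0)$. The expression in braces is $f(\boldsymbol 0,\boldsymbol\eta)+N\sum_td(\eta_t)$.

The error $E_t$ is nonincreasing in every coordinate of $\boldsymbol r$, and
$$0\le\partial f/\partial r_t=NE_t<c_1:=Nc+1 .$$

The information carried by one more output is
$$D_t(\boldsymbol\ell,\boldsymbol r):=L\big[f(\boldsymbol\ell+\boldsymbol e_t,\boldsymbol r)-f(\boldsymbol\ell,\boldsymbol r)\big]=I(\boldsymbol w;\boldsymbol w+\boldsymbol n\mid\mathcal G,\boldsymbol s). \tag{21}$$
Here $\boldsymbol w=L^{-1/2}\boldsymbol\Delta_t\boldsymbol s$, and $\boldsymbol s$ and $\boldsymbol n$ are fresh chip and noise vectors. The observations in one period are i.i.d. given $\mathcal X$, so $D_t$ is nonincreasing in $\ell_t$.

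Since $\mathbb E\|\boldsymbol w\|^2=NE_t$, the Gaussian entropy bound gives
$$D_t\le N\ln(1+E_t)=N\min_{0<\eta\le1}\{\eta E_t+d(\eta)\}. \tag{22}$$
The minimum is attained at $\eta=1/(1+E_t)$. The next lemma says that (22) is asymptotically tight wherever $E_t$ does not drop abruptly.

**Lemma 4.** *Fix $B<\infty$ and put $\delta=L^{-1/4}$. In addition to the hypotheses of Lemma 1, suppose that $\|\mathcal U_k\|^2\le\sqrt L$ for all $k$, that $\boldsymbol\ell\le L\mathbf 1$ and $\boldsymbol r\le B\mathbf 1$, and that*
$$E_t(\boldsymbol\ell,\boldsymbol r)-E_t(\boldsymbol\ell,\boldsymbol r+\delta\boldsymbol e_t)\le B\delta. \tag{23}$$
*Then, uniformly, $D_t(\boldsymbol\ell,\boldsymbol r)\ge N\ln(1+E_t(\boldsymbol\ell,\boldsymbol r))-o(1)$.*

*Proof:* See Appendix B. ∎

### B. Upper Bound

Fix $\boldsymbol\eta\in(0,1]^T$. By (22) and the monotonicity of $E_t$,
$$f(\boldsymbol\ell+\boldsymbol e_t,\boldsymbol r)\le f\Big(\boldsymbol\ell,\boldsymbol r+\frac{\eta_t}L\boldsymbol e_t\Big)+\frac NL\Big[d(\eta_t)+E_t(\boldsymbol\ell,\boldsymbol r)-E_t\Big(\boldsymbol\ell,\boldsymbol r+\frac{\mathbf 1}L\Big)\Big].$$
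Apply this $LT$ times to pass from $(L\mathbf 1,x\mathbf 1)$ to $(\boldsymbol 0,x\mathbf 1+\boldsymbol\eta)$, and average over $x\in[0,L^{-1/2}]$.

Each difference of errors compares a function of $x$ with values in $[0,c_1/N]$ to its shift by $1/L$. Its average is therefore at most $c_1/(N\sqrt L)$. Since $f$ is monotone and Lipschitz in $\boldsymbol r$,
$$f(L\mathbf 1,\boldsymbol 0)\le f(\boldsymbol 0,\boldsymbol\eta)+N\sum_td(\eta_t)+2Tc_1L^{-1/2}.$$

### C. Truncation

For the lower bound we may assume $\|\mathcal U_k\|^2\le\sqrt L$. To see this, let $A_k$ be the indicator of $\|\mathcal U_k\|^2>\sqrt L$, and put $q_k=\mathbb EA_k$. Then $\sum_kq_k\le c\sqrt L$.

Revealing all $A_k$ and $A_k\mathcal X_k$ cannot increase the left-hand side of (5). It produces the system with inputs $(1-A_k)\mathcal U_k$ and side information $(\theta_k,A_k)$.

By the Gaussian entropy bound and $\ln(1+x)\le\sqrt x$, the $k$th information term on the right-hand side of (5) decreases by at most
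$$H(A_k)+N\sqrt{MT\,q_k\,\mathbb E\|\mathcal U_k\|^2}.$$
These terms sum to $o(L)$, by concavity of the binary entropy and the Cauchy–Schwarz inequality.

### D. Lower Bound

Fix $\epsilon\in(0,1)$ and define
$$f^\epsilon(\boldsymbol\ell,\boldsymbol r)=\min_{\boldsymbol r'\ge\boldsymbol 0}\Big\{f(\boldsymbol\ell,\boldsymbol r')+\frac{\|\boldsymbol r-\boldsymbol r'\|^2}{2\epsilon}\Big\}.$$
Suppose that $\boldsymbol\ell\le L\mathbf 1$ and that every $r_t$ lies in $[c_1\epsilon,c_1\epsilon+1]$. The derivative bounds on $f$ show that a minimizer satisfies $0\le r_t-r_t'<c_1\epsilon$. It is therefore an interior point, and
$$NE_t(\boldsymbol\ell,\boldsymbol r')=(r_t-r'_t)/\epsilon. \tag{24}$$

Comparing $\boldsymbol r'$ with $\boldsymbol r'+2\delta\boldsymbol e_t$ gives
$$
\begin{aligned}
2\delta NE_t(\boldsymbol\ell,\boldsymbol r')-2\delta^2/\epsilon
&\le f(\boldsymbol\ell,\boldsymbol r'+2\delta\boldsymbol e_t)-f(\boldsymbol\ell,\boldsymbol r')\\
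&\le\delta NE_t(\boldsymbol\ell,\boldsymbol r')+\delta NE_t(\boldsymbol\ell,\boldsymbol r'+\delta\boldsymbol e_t).
\end{aligned}
$$
Thus Lemma 4 applies at $\boldsymbol r'$, with $B=c_1+1+2/\epsilon$.

Suppose $\ell_t\ge1$. Write $E=E_t(\boldsymbol\ell,\boldsymbol r')$ and choose $\eta=1/(1+E)$. Using $\boldsymbol r'$ as a candidate in the minimum, together with (24), we get
$$
\begin{aligned}
f^\epsilon\Big(\boldsymbol\ell-\boldsymbol e_t,\boldsymbol r+\frac\eta L\boldsymbol e_t\Big)
&\le f^\epsilon(\boldsymbol\ell,\boldsymbol r)-\frac{D_t(\boldsymbol\ell-\boldsymbol e_t,\boldsymbol r')}L+\frac{N\eta E}L+\frac1{2\epsilon L^2}\\
&\le f^\epsilon(\boldsymbol\ell,\boldsymbol r)-\frac NLd(\eta)+o(L^{-1}).
\end{aligned}
$$
The second line uses the monotonicity of $D_t$, Lemma 4, and the equality in (22).

Start at $(L\mathbf 1,c_1\epsilon\mathbf 1)$ and remove all $LT$ outputs in this way. The final point is $(\boldsymbol 0,c_1\epsilon\mathbf 1+\bar{\boldsymbol\eta})$, where $\bar\eta_t\in(0,1]$ is the average of the values chosen in period $t$.

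The initial value of $f^\epsilon$ is at most $f(L\mathbf 1,\boldsymbol 0)+Tc_1^2\epsilon/2$. The final value is at least $f(\boldsymbol 0,\bar{\boldsymbol\eta})$, because its minimizer satisfies $\boldsymbol r'\ge\bar{\boldsymbol\eta}$. By convexity of $d$,
$$f(L\mathbf 1,\boldsymbol 0)\ge f(\boldsymbol 0,\bar{\boldsymbol\eta})+N\sum_td(\bar\eta_t)-Tc_1^2\epsilon/2-o(1).$$
Letting $L\to\infty$ and then $\epsilon\to0$ proves Lemma 1. ∎

## Appendix B: Proof of Lemma 4

It suffices to consider an arbitrary sequence of admissible systems and points along which $t$ is fixed and $E_t(\boldsymbol\ell,\boldsymbol r)$ converges to some $E$.

For $\boldsymbol g\in\mathbb C^N$, define the real vectors
$$\boldsymbol\xi_g=\operatorname{Re}(\boldsymbol g^{\mathsf H}\boldsymbol X_t)^{\mathsf T},\qquad\boldsymbol\zeta_g=\boldsymbol\xi_g-\mathbb E[\boldsymbol\xi_g\mid\mathcal G].$$
Take $\|\boldsymbol g\|=1$ for now, and introduce the extra observation $\boldsymbol V=\sqrt{2\delta}\,\boldsymbol\xi_g+\boldsymbol z$, with $\boldsymbol z$ standard real Gaussian. It is a function of a further observation of $\boldsymbol X_t$ through (4) with gain $\delta$. By (23) and the orthogonality of conditional expectations,
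$$\Gamma:=\mathbb E\big\|\mathbb E[\boldsymbol\xi_g\mid\mathcal G,\boldsymbol V]-\mathbb E[\boldsymbol\xi_g\mid\mathcal G]\big\|^2\le NLB\delta=o(L). \tag{25}$$

### A. Variance of the Information Density

Let $\imath$ denote an information density, that is, the log-likelihood ratio whose mean is the corresponding mutual information. We use two facts.

(i) A log-likelihood ratio $\Lambda$, evaluated under its numerator law, satisfies $\mathbb Ee^{-\Lambda}\le1$. Hence $\mathbb E\Lambda^-\le1$ and $\mathbb E(\Lambda^-)^2\le2$.

(ii) For a Gaussian channel $\boldsymbol y=\boldsymbol x+\boldsymbol n$ of bounded real dimension $n$, with any side information independent of the noise, $\mathbb E\imath^2=O(1+\mathbb E\|\boldsymbol x\|^2)$.

To prove (ii), let $\Lambda$ be the log-ratio of the output density, given the side information, to the density proportional to $(1+\|\boldsymbol y\|^2)^{-n}$. Then $\imath\le O(1)+n\ln(1+\|\boldsymbol y\|^2)+\Lambda^-$. Apply (i) to $\Lambda$ and to $\imath$.

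Let $\mathcal G'$ be either $\mathcal G$ or $(\mathcal G,\boldsymbol V)$. We claim that
$$\operatorname{Var}\imath(\mathcal X;\mathcal G'\mid\theta)=O(L). \tag{26}$$

We use the Efron–Stein inequality [22, Theorem 3.1]. If $F$ is a function of independent groups of variables, and $F_i$ does not depend on group $i$, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. There are two kinds of groups.

The first consists of the chips and noise of one output of (1). Let $F_i$ be the information density without this output. By the chain rule, $F-F_i$ is the conditional information density of this output. Its second moment is $O(1)$, by (ii).

The second consists of the input, side information, fading, and single-user noises of user $k$, including its entries of $\boldsymbol z$. Let $\mathcal X_{\setminus k}$ collect the other users, and take $F_i=\imath(\mathcal X_{\setminus k};\mathcal G'\mid\theta,\mathcal X_k)$. This is the information density of the system with user $k$ deleted, so it does not depend on that group. By independence of the users,
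$$F-F_i=\imath(\mathcal X_k;\mathcal G'\mid\theta)=\imath(\mathcal X_k;\mathcal G'\mid\theta,\mathcal X_{\setminus k})-\imath(\mathcal X_k;\mathcal X_{\setminus k}\mid\mathcal G').$$

Given the chips and the other users, $\mathcal X_k$ is observed through a linear Gaussian channel of real rank at most $2MNT$. Its mean signal energy is $O(\mathbb E\|\mathcal U_k\|^2)$. Fact (ii) bounds the first term on the right. Fact (i) bounds the negative parts of the last information density and of $F-F_i$. Hence $\mathbb E(F-F_i)^2=O(1+\mathbb E\|\mathcal U_k\|^2)$. Summing over all groups proves (26).

### B. Concentration of the Estimation Error

Let $\Lambda$ be the log-ratio of the density of $\boldsymbol V$ given $\mathcal G$ to the Gaussian density with mean $\sqrt{2\delta}\,\mathbb E[\boldsymbol\xi_g\mid\mathcal G]$ and identity covariance. Direct expansion gives
$$\imath(\mathcal X;\boldsymbol V\mid\mathcal G)=\delta\|\boldsymbol\zeta_g\|^2+\sqrt{2\delta}\,\boldsymbol z^{\mathsf T}\boldsymbol\zeta_g-\Lambda .$$

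By the I-MMSE relation, the left-hand side has mean at least $\delta(\mathbb E\|\boldsymbol\zeta_g\|^2-\Gamma)$. Thus $\mathbb E\Lambda\le\delta\Gamma$, and (i) gives $\mathbb E|\Lambda|\le\delta\Gamma+2$. The left-hand side is the difference of the two information densities in (26), so its variance is $O(L)$. Therefore
$$\mathbb E\big|\|\boldsymbol\zeta_g\|^2-\mathbb E\|\boldsymbol\zeta_g\|^2\big|\le2\Gamma+O(\sqrt L/\delta)=o(L).$$

The model is invariant under a common unitary rotation of all fading and noise vectors. Hence $\mathbb E\|\boldsymbol\zeta_g\|^2$ is the same for all unit vectors $\boldsymbol g$. Summing over a real orthonormal basis of $\mathbb C^N$ shows that it equals $LE_t/2$. By polarization, for all $\boldsymbol g,\boldsymbol g'\in\mathbb C^N$,
$$L^{-1}\boldsymbol\zeta_g^{\mathsf T}\boldsymbol\zeta_{g'}\to\tfrac12E\operatorname{Re}(\boldsymbol g^{\mathsf H}\boldsymbol g')\quad\text{in probability}. \tag{27}$$

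Next let $\sigma$ be the largest eigenvalue of $\operatorname{Cov}(\boldsymbol\xi_g\mid\mathcal G)$, for a unit vector $\boldsymbol g$. From $\boldsymbol V$, the component of $\boldsymbol\xi_g$ along a corresponding eigenvector can be estimated with mean-squared error $1/(2\delta)$. Hence $\mathbb E\sigma\le\Gamma+1/(2\delta)=o(L)$.

Let $\tilde{\boldsymbol\Delta}_t$ be a copy of $\boldsymbol\Delta_t$ that is conditionally independent given $\mathcal G$, and define $\tilde{\boldsymbol\zeta}_{g'}$ from it. Then
$$\mathbb E|\boldsymbol\zeta_g^{\mathsf T}\tilde{\boldsymbol\zeta}_{g'}|\le\big(\mathbb E\sigma\;\mathbb E\|\tilde{\boldsymbol\zeta}_{g'}\|^2\big)^{1/2}=o(L). \tag{28}$$

Finally, the largest squared column norm of $\boldsymbol\Delta_t$ has mean at most
$$4\sqrt L\;\mathbb E\max_{k,m}\|\boldsymbol h_{k,m}\|^2=O(\sqrt L\ln L)=o(L). \tag{29}$$

### C. Conditional Central Limit Theorem

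We use the two-copy argument of Diaconis and Freedman [23]. With $\boldsymbol w$ as in (21), put
$$\chi(\boldsymbol g)=\mathbb E\big[e^{\mathrm i\operatorname{Re}(\boldsymbol g^{\mathsf H}\boldsymbol w)}\mid\mathcal G,\boldsymbol s\big].$$
We have
$$\operatorname{Re}(\boldsymbol g^{\mathsf H}\boldsymbol w)=L^{-1/2}\big(\boldsymbol\zeta_g^{\mathsf T}\operatorname{Re}\boldsymbol s-\boldsymbol\zeta_{\mathrm ig}^{\mathsf T}\operatorname{Im}\boldsymbol s\big).$$

Given $\boldsymbol\Delta_t$, this is a sum of independent centered terms. By (27), its variance tends to $E\|\boldsymbol g\|^2/2$ in probability. By (27) and (28), replacing $\boldsymbol\Delta_t$ with $\boldsymbol\Delta_t-\tilde{\boldsymbol\Delta}_t$ doubles this limit. In both cases, (29) and the finite variance of the chip law give Lindeberg's condition. Consequently,
$$\mathbb E\chi(\boldsymbol g)\to e^{-E\|\boldsymbol g\|^2/4},\qquad\mathbb E|\chi(\boldsymbol g)|^2\to e^{-E\|\boldsymbol g\|^2/2}.$$

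Thus $\chi(\boldsymbol g)\to e^{-E\|\boldsymbol g\|^2/4}$ in probability for every $\boldsymbol g$. It follows that the law of $\boldsymbol w$ given $(\mathcal G,\boldsymbol s)$ converges weakly, in probability, to $\mathcal{CN}(\boldsymbol 0,E\boldsymbol I_N)$.

The mutual information of a Gaussian channel is nonnegative and weakly lower semicontinuous in the input law. Fatou's lemma applied to (21) gives $\liminf D_t\ge N\ln(1+E)$. ∎

## Appendix C: The Optimal Amplitude Law

### A. Existence and Uniqueness

For $\nu\in\mathcal N$ and $0<\lambda\le1$,
$$\mathcal L(\nu,1)\le aNTp,\qquad\mathcal L(\nu,\lambda)\ge NT\,d(\lambda)-aNTp .$$
The second bound uses $d\big((1+\lambda\rho)/(1+\rho)\big)\le\ln(1+\rho)$. We may therefore restrict $\lambda$ to $[\lambda_0,1]$, where $\lambda_0\in(0,1)$ solves $d(\lambda_0)=2ap$.

The density of $\boldsymbol Y_\lambda$ is
$$g_\lambda(\boldsymbol Y)=\mathbb E\left[\frac{\exp\Big(-\|\boldsymbol Y(\boldsymbol I-\boldsymbol\phi^*\boldsymbol\phi^{\mathsf T})\|^2-\frac{\|\boldsymbol Y\boldsymbol\phi^*\|^2}{1+\lambda\rho}\Big)}{\pi^{NT}(1+\lambda\rho)^N}\right], \tag{30}$$
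and (7) can be rewritten as
$$\mathcal L(\nu,\lambda)=a\,\mathsf h(g_\lambda)-aN\,\mathbb E\Big[\ln(1+\rho)-\frac{(1-\lambda)\rho}{1+\rho}\Big]+NT\,d(\lambda)-aNT\ln(\pi e). \tag{31}$$

The set $\mathcal N$ is convex and weakly compact. If $(\nu,\lambda)$ converges in $\mathcal N\times[\lambda_0,1]$, the densities (30) converge pointwise. They are uniformly bounded and have uniformly bounded second moments, and these conditions imply convergence of the entropies [24]. The expectation in (31) converges by uniform integrability. Thus $\mathcal L$ is jointly continuous, and the maximum in (9) is attained.

For $\lambda>0$, the affine map $\nu\mapsto g_\lambda$ is injective. Indeed, Gaussian deconvolution recovers the law of $\rho\|\boldsymbol h\|^2$, and hence $\nu(\{0\})$. The characteristic function $\Gamma(N+\mathrm ix)/\Gamma(N)$ of $\ln\|\boldsymbol h\|^2$ never vanishes, so the rest of $\nu$ is determined as well.

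By (31), each $\mathcal L(\cdot,\lambda)$ is therefore strictly concave. So is the minimum over $\lambda$, because it is attained. Hence $\nu^\star$ is unique.

### B. Optimality Condition

We combine an optimality condition with analytic continuation, following the strategy of [14], [15].

Apply the minimax theorem to $\int\mathcal L(\nu,\lambda)\,\omega(\mathrm d\lambda)$, where $\omega$ ranges over probability laws on $[\lambda_0,1]$. This function is continuous, concave in $\nu$, and affine in $\omega$, on compact convex sets. There is thus an $\omega$ for which $\nu^\star$ maximizes it over $\mathcal N$.

The point mass at zero satisfies (8) strictly. Hence there is a Lagrange multiplier $\mu\ge0$ such that $\nu^\star$ maximizes
$$\frac1a\int\mathcal L(\nu,\lambda)\,\omega(\mathrm d\lambda)-\mu\,\mathbb E\Big[\rho+\frac{ap\,\rho}{1+\rho}\Big]$$
over all laws with finite mean.

From now on, $g_\lambda$ is the density induced by $\nu^\star$. By (30), uniformly in $\lambda$,
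$$0\le-\ln g_\lambda(\boldsymbol Y)\le\|\boldsymbol Y\|^2+O(1). \tag{32}$$
For $x>-1$, let $\boldsymbol Y_{\lambda,x}=(\sqrt{1+\lambda x}\,\boldsymbol z_1,\boldsymbol z_2,\dots,\boldsymbol z_T)$. Define
$$A(x)=-\int\mathbb E\ln g_\lambda(\boldsymbol Y_{\lambda,x})\,\omega(\mathrm d\lambda),\qquad
q(x)=A(x)-N\ln(1+x)+\frac{bx}{1+x}-\mu x,$$
where $b=N\int(1-\lambda)\,\omega(\mathrm d\lambda)-\mu ap$.

Differentiate the Lagrangian at $\nu^\star$ in the direction of the point mass at $x\ge0$. The derivative passes under the integrals by monotone convergence, since $-y\ln y$ is concave. Using (31) and the rotation invariance of $g_\lambda$, we obtain
$$q(x)\le\int q\,\mathrm d\nu^\star\qquad\text{for all }x\ge0. \tag{33}$$
Since $q$ is continuous, equality holds on the support of $\nu^\star$.

### C. Finiteness of the Support

*The multiplier is positive.* For $x\ge0$,
$$-\mathbb E\ln g_\lambda(\boldsymbol Y_{\lambda,x})=NT\ln(\pi e)+N\ln(1+\lambda x)+D_{\rm KL}(\boldsymbol Y_{\lambda,x}\,\|\,g_\lambda).$$
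As $x\to\infty$, the matrix $\boldsymbol Y_{\lambda,x}$ leaves every compact set in probability, so the divergence tends to infinity. Also $\ln(1+\lambda x)-\ln(1+x)\ge\ln\lambda_0$. Fatou's lemma gives $q(x)+\mu x\to\infty$. By (33), $\mu>0$.

*The support is bounded.* Suppose it is not. For every $\epsilon>0$, the event $\{\rho\ge1/\epsilon,\ \|\boldsymbol\phi-\boldsymbol e_1\|^2\le\epsilon\}$ then has positive probability. Restrict the expectation in (30) to this event. Writing $\boldsymbol y_t$ for the columns of $\boldsymbol Y$, we get a constant $c_\epsilon$ such that
$$-\ln g_\lambda(\boldsymbol Y)\le c_\epsilon+2\epsilon\|\boldsymbol y_1\|^2+2\sum_{t\ge2}\|\boldsymbol y_t\|^2+\frac\epsilon{\lambda_0}\|\boldsymbol Y\|^2$$
for all $\lambda\in[\lambda_0,1]$. Hence $A(x)=o(x)$ and $q(x)\to-\infty$. This contradicts equality in (33) on an unbounded set.

*The support has no accumulation point.* Write $A(x)$ as an integral against the Gaussian density of $\boldsymbol Y_{\lambda,x}$. For complex $x$ with $\operatorname{Re}x>-1$,
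$$\operatorname{Re}(1+\lambda x)\ge\min\{1,1+\operatorname{Re}x\}>0 .$$
By (32), the integral converges locally uniformly on this half-plane. Thus $q$ is holomorphic there.

By (32), $A$ is bounded on $(-1,0]$. The function $-N\ln(1+x)+bx/(1+x)$ is unbounded as $x\downarrow-1$, whatever the value of $b$. So $q$ is not constant, and its level sets have no accumulation point in the half-plane.

The support of $\nu^\star$ is a bounded subset of one such level set in $[0,\infty)$, and is therefore finite. ∎

## Appendix D: Proof of Proposition 3

Constants in this appendix depend only on $a,N,T$. Put $S=N+T-1$ and $a_0=\min\{a,NT/S\}$. Since $T\ge2$, we have $a_0<T$.

### A. A Single-User Estimate

We first show that, uniformly in $x\ge0$,
$$I(\boldsymbol\phi;\sqrt x\,\boldsymbol h\boldsymbol\phi^{\mathsf T}+\boldsymbol Z)=(T-1)\ln(1+x)+O(1). \tag{34}$$
This is the familiar single-user behavior [25], and we include a short proof.

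For the upper bound, rotate the phase of $\boldsymbol\phi$ to make its first entry real. This does not change the channel law. The resulting vector lies on a sphere of real dimension $2T-2$. It can be quantized to accuracy $(1+x)^{-1/2}$ with $O((1+x)^{T-1})$ points. Given the quantized value and $\boldsymbol h$, the remaining information is at most the residual signal energy, whose mean is at most $N$.

For the lower bound, let $\alpha$ be the squared sine of the angle between the complex lines spanned by $\boldsymbol\phi^{\mathsf T}$ and by the first output row. Then $x\alpha\le\|\boldsymbol Z\|^2/|h_1|^2$, so $\mathbb E\ln(1+x\alpha)=O(1)$. Under the product of the input and output laws, $\alpha$ has density $(T-1)\alpha^{T-2}$ on $[0,1]$, and $(1+x\alpha)^{-T}$ has mean $(1+x)^{1-T}$. The Donsker–Varadhan inequality with test function $-T\ln(1+x\alpha)$ completes the proof of (34).

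Since $d(x)=-\ln x+O(1)$ on $(0,1]$, the chain rule and (34) give
$$\mathcal L(\nu,\lambda)=aI(\rho;\boldsymbol Y_\lambda)+a\,\mathbb E\big[S\ln(1+\lambda\rho)-N\ln(1+\rho)\big]-NT\ln\lambda+O(1). \tag{35}$$

### B. Lower Bound

Let $\nu$ put mass $a_0/a$ at $\rho_0=(T-a_0)p$ and the remaining mass at zero. Then $\nu\in\mathcal N$. Using $1+\lambda\rho_0\ge\lambda(1+\rho_0)$ and $a_0S\le NT$ in (35), we obtain
$$\mathcal L(\nu,\lambda)\ge a_0(T-1)\ln(1+\rho_0)-O(1)$$
for all $\lambda\le1$. This gives the lower bound for $C^\star$. It also applies to $\overline C^\star$, since the input (10) satisfies the long-term constraint.

### C. Upper Bound

Suppose only that $\mathbb E\rho\le Tp$. Put $\Lambda=\ln(1+Tp)$ and $n=\lfloor\ln(1+\rho)\rfloor$, so that $\mathbb Ee^{n-\Lambda}\le1$.

Given $\boldsymbol\phi$, the output depends on $\rho$ only through the variance $1+\lambda\rho$ of $\boldsymbol Y_\lambda\boldsymbol\phi^*$. Given $n$, this variance is known to within a factor $e$. The Gaussian entropy bound therefore gives $I(\rho;\boldsymbol Y_\lambda)\le H(n)+N$.

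By (35) and Gibbs' inequality,
$$\mathcal L(\nu,\lambda)\le a\ln\sum_{i\ge0}\exp\big\{S(i+\ln\lambda)^+-Ni-e^{i-\Lambda}\big\}-NT\ln\lambda+O(1).$$

For $\lambda=1$, the sum is $O(e^{(T-1)\Lambda})$. For $\ln\lambda=-(T-1)\Lambda/S$, we have
$$S(i+\ln\lambda)^+-Ni=\max\{-Ni,\ (T-1)(i-\Lambda)\},$$
so the sum is $O(1)$. Taking the better choice gives, for all $p\ge0$,
$$\min_\lambda\mathcal L(\nu,\lambda)\le a_0(T-1)\ln(1+Tp)+O(1). \tag{36}$$

Inequality (14) holds for every $\pi$ with finite second moment. If $\mathbb E\|\boldsymbol u\|^2\le Tp$, then $\mathbb E\rho\le Tp$, because $\boldsymbol r\le\mathbf 1$. Thus (36) bounds $TR(p)$. Its right-hand side is concave in $p$, so by Proposition 2 it also bounds $T\overline C^\star\ge TC^\star$. ∎
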